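# The Sample Cost of Removing the Scaling Ambiguity in Neural Under-Counted Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

*Under-counted tensor completion* (UC-TC) infers a low-rank tensor of mean true counts from partial and imperfectly detected observations. Its recovery guarantee holds up to a global scale, and so leaves the size of the population undetermined. In this work, we find the cost of removing this ambiguity when the detection probability is a sigmoid-output ReLU network with $L$ hidden layers of width $W$. For every fixed $L\ge3$, the minimax squared error for the scale, given $T$ observed entries, is
$$\Theta\big(\min\{1,\;W^{4L+2}\log W/T\}\big).$$
For $L=1$ and $L=2$, the exponents of $W$ are $5$ and $10$, and our bounds match up to logarithms. The scale is thus identifiable, but this one number costs $W^{4L}$ times as many samples as suffice to learn the detection function up to scale. We also show that, for $L\ge3$, counting one entry a second time is worth $\Theta(W^{4L+2}\log W)$ new entries.

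## 1. Introduction

Disease reports and wildlife surveys record only part of what is there. Ibrahim, Fu, Hutchinson and Seo (2023) model such data as a low-rank Poisson tensor thinned by detection probabilities, which a neural network computes from side attributes. Their theorem recovers the tensor and the probabilities up to an unknown factor and its reciprocal.

That factor decides whether a region had ten thousand cases or twenty thousand. We ask whether the guarantee can be strengthened to recover it, and at what sample size.

### 1.1 Prior Work and Challenges

With linear detection (Fu et al., 2021), the ambiguity is exact, because a rescaled linear function is linear. Later work treats data without attributes (Nguyen et al., 2025) and recovers scale-free objects such as edge sets (Zhang et al., 2026).

The closest results on the scale itself come from ecology. Royle (2004) estimates it from repeated counts. Sólymos et al. (2012) estimate it from single counts with a logistic-linear detection model. Knape and Korner-Nievergelt (2015) show that this depends on the exact form of the link, and Hastie and Fithian (2013) make a similar point for presence-only data. The observation that a link can identify the scale, but only weakly, belongs to this literature. We know of no minimax rate for neural detection models.

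**Challenges.** Rescaling a sigmoid bends its logit, whereas a ReLU logit is piecewise linear. Counting linear pieces (Telgarsky, 2016; Safran and Shamir, 2017; Yarotsky, 2017) therefore suggests that $W^{4L}$ samples reveal the scale. This is correct for testing any two fixed models, but it is not the minimax answer. A sharp lower bound must hide the bend in a random network that has both the largest possible order of linear pieces, $W^L$, and the largest possible order of independent components, $W^2$.

### 1.2 Contributions

**A Sharp Lower Bound.** We construct two random networks with different scales whose data cannot be distinguished below order $W^{4L+2}\log W$ samples. The construction uses small random ripples. Their amplitudes affect the curvature through their sum, but affect the cumulants of the signal only through higher power sums.

**A Matching Criterion.** A minimum-distance estimator attains the bound, including the logarithm. We also obtain the minimax rate when some entries are counted twice.

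## 2. Background

### 2.1 The UC-TC Model

For $\boldsymbol i\in[I_1]\times\dots\times[I_K]$, the model of Ibrahim et al. is
$$\lambda_{\boldsymbol i}=\sum_{j=1}^F\prod_{k=1}^K U_k(i_k,j),\qquad n_{\boldsymbol i}\sim{\sf Poisson}(\lambda_{\boldsymbol i}),\qquad y_{\boldsymbol i}\sim{\sf Binomial}(n_{\boldsymbol i},g(z_{\boldsymbol i})).$$
Hence $y_{\boldsymbol i}\sim{\sf Poisson}(\lambda_{\boldsymbol i}g(z_{\boldsymbol i}))$. Write $\Lambda=(\lambda_{\boldsymbol i})$ and $N=\prod_kI_k$. Their Theorem 4.5 bounds $\|\Lambda-\xi\widehat\Lambda\|_{\rm F}^2/N$ for an unknown scalar $\xi$.

Their experiments use ReLU hidden units, and they suggest the output activation $\sigma(x)=1/(1+e^{-x})$. We study this architecture. Let $\mathcal N(W,L)$ be the functions computed by ReLU networks with biases, $L$ hidden layers of width at most $W$, and an affine output.

### 2.2 Challenges

For $0\le\delta<1$, define
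$$\phi_\delta(x)=x+\log(1-\delta)-\log(1+\delta e^x),\qquad\text{so that}\qquad\sigma(\phi_\delta(x))=(1-\delta)\sigma(x).\tag{1}$$
For $\delta>0$ we have $\phi_\delta''(x)=-\sigma'(x+\log\delta)$. Thus, on a bounded interval,
$$-\phi_\delta''\ge c\delta,\qquad|\phi_\delta^{(j)}|\le C_j\delta\quad(j\ge2).\tag{2}$$
This curvature is the signal that carries the scale, and it is faint even for small networks.

**Example.** The simulations of Ibrahim et al. use $W=20$ and $L=3$. Let $x\in[0,1]$ be an attribute, and let $f\in\mathcal N(20,3)$ interpolate $\phi_{1/2}$ on 20 equal intervals. The log-means of the models $(\Lambda,\sigma(x))$ and $(2\Lambda,\sigma(f(x)))$ differ by at most $20^{-2}/32$. Their KL divergence is then at most $3.2\times10^{-9}$ times the expected total count. By Pinsker's inequality, with $10^8$ expected detections, every test between $\Lambda$ and $2\Lambda$ still errs with probability at least $0.3$ under one of them.

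## 3. Problem Formulation

### 3.1 The Scale and Its Risk

The *scale* is the mean true count $\bar\lambda=N^{-1}\sum_{\boldsymbol i}\lambda_{\boldsymbol i}$. Over the class of Sec. 4.1, let $\mathcal R_{\rm scale}$, $\mathcal R_{\rm shape}$ and $\mathcal R_{\rm abs}$ be the minimax risks for the respective losses
$$(\widehat a-\bar\lambda)^2,\qquad\min_\xi\|\Lambda-\xi\widehat\Lambda\|_{\rm F}^2/N,\qquad\|\Lambda-\widehat\Lambda\|_{\rm F}^2/N.$$

### 3.2 A Minimum-Distance Criterion

Following the idea of Yatracos (1985), we test residuals against sign functions. For a large constant $C_1$, let
$$\mathcal H=\{{\rm sgn}(f_1-Q\circ f_2):\ f_1,f_2\in\mathcal N(W,L),\ Q\text{ a polynomial of degree}\le C_1W\},$$
with ${\rm sgn}(0)=1$. Given observations $(z_t,y_t)_{t\le T}$, let $(\widehat a,\widehat f)$ solve, to within $1/T$,
$$\underset{a\in[\lambda_-,\lambda_+],\ f\in\mathcal F}{\rm minimize}\ \ \sup_{\chi\in\mathcal H}\Big|\frac1T\sum_{t=1}^T\big(y_t-a\sigma(f(z_t))\big)\chi(z_t)\Big|.\tag{3}$$
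The constraint sets are defined next.

## 4. Recoverability Analysis

### 4.1 Analysis Setup

Fix a constant $A\ge2$.

**Assumption 4.1 (Bounded Parameters).** The factor entries lie in $[\beta_u,\alpha_u]$, where $0<\beta_u<\alpha_u$. We put $\lambda_-=F\beta_u^K$ and $\lambda_+=F\alpha_u^K$.

**Assumption 4.2 (Sampling).** The $T$ indices are drawn uniformly, either without replacement, or with replacement and a fresh triple $(z,n,y)$ for each draw. The attributes are independent of the indices. They are i.i.d. from a law $\mathcal D$ on $[0,1]^D$ with density in $[1/A,A]$.

**Assumption 4.3 (Detection Network).** We have $g=\sigma\circ f$ with $f\in\mathcal F$. The class $\mathcal F$ consists of those $f\in\mathcal N(W,L)$ that, on $[0,1]^D$, are $A$-Lipschitz and satisfy $|f|\le A$ and $\max f-\min f\ge1/A$.

The last condition excludes constant detection, under which the scale is plainly unidentifiable.

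### 4.2 Main Result

Let $P=W^{\min(L,2)}$, which is the order of the number of weights, and let $V=P\log W$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, there are constants $c,C,W_0>0$, depending only on $L,D,A,\lambda_\pm$, such that the following hold for all $W\ge W_0$ and all $T$.*

*(a) If $L\ge3$, then*
$$\mathcal R_{\rm scale}\ge c\min\{1,W^{4L}V/T\}.$$
*If $L\le2$, this holds with $V$ replaced by $P/(\log W)^{16}$.*

*(b) For every $L\ge1$, the solution of (3) satisfies*
$$\mathbb E(\widehat a-\bar\lambda)^2\le C\min\Big\{1,\frac{W^{4L}V}T\Big\},\qquad\mathbb E\big\|\widehat a\,\sigma(\widehat f)-\bar\lambda g\big\|_{L^1(\mathcal D)}^2\le\frac{CV}T.$$

**Corollary 4.5.** *For $L\ge3$ and $W\ge W_0$,*
$$\mathcal R_{\rm abs}\asymp\mathcal R_{\rm shape}+\min\{1,W^{4L+2}\log W/T\}.$$

The proofs are in Secs. B and C of the supplementary material. We note three consequences.

First, the scaling ambiguity can be removed exactly when $T\gg W^{4L+2}\log W$. At depth three, this threshold is $W^{14}\log W$. A tensor with fewer entries does not reveal its scale even when every entry is counted once.

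Second, better tensor completion cannot help. The lower bound uses constant tensors, whose shape is known.

Third, the similar-attribute assumption of Ibrahim et al. cannot help either. Our two hypotheses have the same mean count at $z=0$. Part (a) therefore persists when any number of further entries with $z=0$ are observed.

Repeated counts do help. A *recount* of an entry is a second ${\sf Binomial}(n_{\boldsymbol i},g(z_{\boldsymbol i}))$ draw with the same $n_{\boldsymbol i}$ and $z_{\boldsymbol i}$.

**Theorem 4.6.** *Let $L\ge3$ and $W\ge W_0$. If the first $R$ sampled entries are recounted, where $1\le R\le T/V$, then*
$$\mathcal R_{\rm scale}\asymp\Big(R+\frac T{W^{4L+2}\log W}\Big)^{-1}.$$

## 5. Design of the Hard Instances

The instances depend only on the first attribute $x\in[0,1]$. Fix $0<\delta\le\min\{1/10,\,1-\lambda_-/\lambda_+\}$. Under hypothesis $v\in\{0,1\}$, every entry of $\Lambda$ equals $a_v$, where $a_0=(1-\delta)\lambda_+$ and $a_1=\lambda_+$. By (1), the logits $\psi_0(x)=x$ and $\psi_1=\phi_\delta$ give the same mean count
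$$\mu_0=a_0\sigma(\psi_0)=a_1\sigma(\psi_1).$$
We perturb both logits into random networks.

**Parameters.** Let $q=35$ if $L\ge3$, and $q=\lceil\log W\rceil$ otherwise. Let $w$ be the largest power of 16 with $C_0qw\le W$, where $C_0$ is a large constant. Put
$$H=w^{\min(L,2)},\qquad h=1/H,\qquad J=w^L/H.$$
Put $m=w^{1/4}$ if $L\ge3$, and $m=1$ otherwise. Divide $[0,1]$ into $H$ *blocks* $[x_b,x_b+h]$.

**Elementary Ripples.** Let $B(\tau)=\{\tau\}^2-\{\tau\}+1/6$ be the periodic Bernoulli polynomial, which has mean zero. A *stretch* is an interval $[x_*,x_*+\nu\eta]$ with an integer number $\nu\ge1$ of periods, each of length $\eta$. For a phase $u\in(0,1)$, its ripple is
$$\eta^2\Big[B(\tau-u)-B(-u)\big((1-\tau)_++(1-\nu+\tau)_+\big)\Big],\qquad\tau=\frac{x-x_*}\eta,\tag{4}$$
on the stretch, and zero elsewhere.

This function is continuous, is bounded by $\eta^2/3$, and is $2\eta$-Lipschitz. For uniform $u$, it has mean zero at every point. Its distributional second derivative has three parts:

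- the constant $2$ on the stretch;
- atoms of mass $-2\eta$ at $x_*+(j+u)\eta$, for $0\le j<\nu$;
- four atoms at $\tau=0,1,\nu-1,\nu$, each of mass $\eta$ times a fixed quadratic polynomial in $u$.

**Block Ripples.** Draw a uniform phase $u$. If $L\le2$, a *block ripple* is (4) on the whole block, with $\nu=1$.

If $L\ge3$, divide the block into $m$ equal sub-blocks. Take a prime $p\in(m,2m]$, draw $\vartheta$ uniformly from $[0,1]^{36}$ independently of $u$, and set
$$S_l=\sum_{j=0}^{35}(l^j\bmod p)\,\vartheta_j,\qquad l\in[m].$$
Any 36 of these coefficient vectors form an integer matrix whose determinant is nonzero modulo $p$, by Vandermonde's formula. Such a matrix preserves the uniform law on the torus. Hence the values $S_l\bmod1$ are uniform and 36-wise independent. This is a variant of the construction of Joffe (1974).

Put $J'=J/m^2$ and $\eta_0=h/(J+2J/m)$. For large $W$, we have $0\le S_l\le72m\le J'/2$. Tile sub-block $l$ by three stretches of lengths
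$$(J'+S_l)\eta_0,\qquad(J/m)\eta_0,\qquad(J'-S_l)\eta_0,$$
with $J'$, $J/m$ and $J'$ periods, respectively. The block ripple is the sum of (4) over all $3m$ stretches, with the common phase $u$.

Measure position $\tau$ within a sub-block in units of $\eta_0$, and call $\tau\in[2J',J/m]$ its *core*. On the core of sub-block $l$, the block ripple equals
$$\eta_0^2B(\tau-S_l-u).\tag{5}$$
The cores cover all but a fraction $4/m$ of the block. For every $L$, all periods have length at most $2w^{-L}$.

**Amplitudes.** We use two amplitude vectors that differ only in their first power sum.

**Lemma 5.1.** *There are $\alpha^0,\alpha^1\in[-2q^2,2q^2]^q$ with $\sum_j\alpha_j^v=v$ and $\sum_j(\alpha_j^0)^r=\sum_j(\alpha_j^1)^r$ for $2\le r\le q$.*

**The Two Networks.** We first make the curvature of $\psi_1$ constant on each block. Put $\gamma_b=\psi_1''(x_b)/2$. Let $p_b$ be the Taylor polynomial of $\psi_1$ of degree $2L$ at $x_b$, plus the affine correction that makes it agree with $\psi_1$ at both ends of the block.

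On block $b$, let $\widetilde\psi_1$ be $\gamma_bx^2$ plus the piecewise linear interpolant of $p_b-\gamma_bx^2$ on $J$ equal intervals. Let $\widetilde\psi_0=\psi_0$. By (2), we have $|p_b''-2\gamma_b|\le C\delta h$ and $|p_b-\psi_1|\le C\delta h^{2L+1}$. Therefore
$$|\widetilde\psi_v-\psi_v|\le C\delta hw^{-2L},\qquad|\widetilde\psi_v'-\psi_v'|\le C\delta h.\tag{6}$$

Let $\kappa_v=a_v\sigma'(\psi_v)/\sqrt{\mu_0}$. These functions are uniformly Lipschitz and lie in $[c,C]$. Draw independent block ripples $\rho_{b,j}$ for $b\in[H]$ and $j\in[q]$. On block $b$, define
$$\xi_v=-\kappa_1(x_b)\gamma_b\sum_{j=1}^q\alpha_j^v\rho_{b,j},\qquad f_v=\widetilde\psi_v+\frac{\xi_v}{\kappa_v(x_b)}.\tag{7}$$
Each ripple has curvature $2$ between its kinks. Since $\sum_j\alpha_j^v=v$, the curvature of $f_v$ cancels exactly under both hypotheses.

**Lemma 5.2.** *If $C_0$ and $W$ are large enough, then $f_0,f_1\in\mathcal F$ almost surely.*

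## 6. Conclusion

For sigmoid-output ReLU detection of depth $L\ge3$, the global scale in UC-TC is recoverable at a sample cost of exact order $W^{4L+2}\log W$. Below that size, no method can remove the phrase "up to scaling" from the guarantee. Recounts remove it at a far smaller cost.

**Limitations.** The constants are large and depend on the depth. A logarithmic gap remains for $L\le2$. We constrain the function computed by the network but not its weights, and small weight norms could lower the cost. The upper bound needs a correctly specified network and attributes independent of the indices. We do not claim that (3) can be solved efficiently.

---

# Supplementary Material

## A. Notation

The constants $c,C$ depend only on $L,D,A,\lambda_\pm$ and may change between lines. The symbol $o(1)$ refers to $W\to\infty$, uniformly in the other parameters. Total variation distance is denoted by ${\sf TV}$. A *kink* is a function $M(x-X)_+$, with mass $M$ and knot $X$.

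Networks are added by placing them side by side. A value passes through an extra layer by the identity $x=x_+-(-x)_+$.

## B. Proof of the Main Result (Theorem 4.4)

### B.1 The Lower Bound

We compare two mixtures by matching moments, in the manner of Lepski et al. (1999) and Cai and Low (2011).

**Lemma B.1.** *Let $\mu$ be a positive vector. Let $\xi_0,\xi_1$ be random vectors whose mixed moments agree up to order $q$, with $\|\xi_v\|_2^2\le s$ and $\mu+\sqrt\mu\,\xi_v>0$ coordinatewise. Let $Q_v$ be the law of conditionally independent Poisson counts with means $\mu+\sqrt\mu\,\xi_v$. If $\xi_v^*$ is an independent copy of $\xi_v$, then*
$${\sf TV}(Q_0,Q_1)^2\le\frac{e^s}{(q+1)!}\max_v\mathbb E|\langle\xi_v,\xi_v^*\rangle|^{q+1}.$$

**Choosing the Parameters.** For constant tensors, the indices carry no information and the pairs $(z_t,y_t)$ are i.i.d. given $f_v$. Extra pairs can only reduce the risk. When $T\le W^{4L}$, the minimum in part (a) equals $1$. We may therefore assume $T\ge W^{4L}$.

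Let $\epsilon=C_2q^3\delta w^{-2L}$. By (4), (6), Lemma 5.1 and $|\gamma_b|\le C\delta$, a large constant $C_2$ ensures that $\epsilon$ bounds $|f_v-\psi_v|$, $|\xi_v|$, and each of the $q$ terms of $\xi_v$. For large $W$, we also have $\epsilon\le\min\{h,\delta\}$.

Put $s=2ATh\epsilon^2$. Let $s_0=\log m$ if $L\ge3$, and $s_0=1$ otherwise. Choose
$$\delta^2=c_0\min\Big\{1,\frac{s_0Hw^{4L}}{q^6T}\Big\},\tag{8}$$
with $c_0$ small enough that $s\le s_0$ and $\delta$ is admissible in Sec. 5.

**Linearizing the Means.** Taylor's theorem, (6), (7), and $\kappa_v(x)/\kappa_v(x_b)=1+O(h)$ give
$$a_v\sigma(f_v)=\mu_0+\sqrt{\mu_0}\,\kappa_v(f_v-\psi_v)+O(\epsilon^2)=\mu_0+\sqrt{\mu_0}\,\xi_v+O(\epsilon h).$$
Poisson laws with means $\mu$ and $\widetilde\mu$ have KL divergence at most $(\mu-\widetilde\mu)^2/\widetilde\mu$. Dropping the last term thus costs at most $CT\epsilon^2h^2\le Cs_0h=o(1)$ in KL divergence, for every realization of the ripples. By Pinsker's inequality and convexity, it costs $o(1)$ in ${\sf TV}$ for each mixture. From now on, the means are $\mu_0+\sqrt{\mu_0}\,\xi_v$.

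**Fixing the Attributes.** Call the attributes *good* if each sub-block contains at most $2ATh/m$ of them. When $L\le2$, the sub-blocks are the blocks. When $L\ge3$, require also that each block contains at most $8ATh/m$ attributes outside its cores.

By Chebyshev's inequality, a binomial variable with mean at most $M$ exceeds $2M$ with probability at most $1/M$. There are at most $2Hm$ conditions, so the attributes fail to be good with probability at most
$$2(Hm)^2/T\le2w^{2L}/W^{4L}=o(1).$$

Condition on good attributes. The data in different blocks are then independent.

**Comparing One Block.** Regard $\xi_v$ as the vector of its values at the attributes in block $b$. Then $\|\xi_v\|_2^2\le s$. By (7), its cumulant tensor of order $r$ equals
$$\big(-\kappa_1(x_b)\gamma_b\big)^r\sum_j(\alpha_j^v)^r$$
times the cumulant tensor of order $r$ of one block ripple. For $r=1$ this is zero, since ripples are centered. For $2\le r\le q$, it does not depend on $v$, by Lemma 5.1. The moments therefore agree up to order $q$, and Lemma B.1 applies. Write ${\sf TV}_b$ for the distance in block $b$.

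*Case $L\le2$.* Here $s\le1$, so ${\sf TV}_b^2\le e/(q+1)!$. Since $(q+1)!$ grows faster than any power of $W$, we get $\sum_b{\sf TV}_b=o(1)$.

*Case $L\ge3$.* Take one of the 35 terms of $\xi_v$, and condition on its phase $u$ and on $\xi_v^*$. Its inner product with $\xi_v^*$ is $Y_0+\sum_{l=1}^mY_l$. Here $Y_l$ collects the attributes in core $l$, and $Y_0$ collects the rest. Goodness gives $|Y_l|\le s/m$ for $l\ge1$, and $|Y_0|\le4s/m$.

By (5), each $Y_l$ with $l\ge1$ is a centered function of $S_l\bmod1$. The 36th moment of $\sum_{l\ge1}Y_l$ is therefore the same as for independent variables. By Hoeffding's inequality, it is at most $C(s/\sqrt m)^{36}$. Minkowski's inequality over the 35 terms gives
$$\mathbb E|\langle\xi_v,\xi_v^*\rangle|^{36}\le C(s/\sqrt m)^{36}.$$
Since $s\le\log m$, Lemma B.1 yields ${\sf TV}_b^2\le Cm^{-17}(\log m)^{36}$. There are $H=m^8$ blocks, so again $\sum_b{\sf TV}_b=o(1)$.

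**Putting Together.** The two original mixtures are within $o(1)$ in total variation. By Lemma 5.2, they are supported on the model class. Any estimator defines a test by choosing the nearer of $a_0$ and $a_1$. Hence
$$\mathcal R_{\rm scale}\ge\tfrac18(a_1-a_0)^2(1-o(1))\ge c\delta^2.$$
Substituting $w\asymp W/q$ into (8) proves part (a). ∎

### B.2 The Upper Bound

**Lemma B.2.** *Let $\mu=a\sigma(f)$ and $\widetilde\mu=\widetilde a\sigma(\widetilde f)$, where $a,\widetilde a\in[\lambda_-,\lambda_+]$ and $f,\widetilde f\in\mathcal F$. If $C_1$ is large enough, then*
$$\sup_{\chi\in\mathcal H}\Big|\int(\widetilde\mu-\mu)\chi\,d\mathcal D\Big|\ge c\Big(\|\widetilde\mu-\mu\|_{L^1(\mathcal D)}+W^{-2L}|\widetilde a-a|\Big).$$

Condition on the sampled indices. Put $a^\circ=T^{-1}\sum_t\lambda_{\boldsymbol i_t}$ and $\mu^\circ=a^\circ g$. Define
$$\mathcal E=\sup_{\mu,\chi}\Big|\frac1T\sum_t(y_t-\mu(z_t))\chi(z_t)-\int(\mu^\circ-\mu)\chi\,d\mathcal D\Big|,$$
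where $\mu=a\sigma(f)$ ranges over the feasible set of (3), and $\chi$ ranges over $\mathcal H$.

**Lemma B.3.** *For every choice of indices, $\mathbb E\mathcal E^2\le CV/T$.*

The function $\mu^\circ$ is feasible in (3), with objective at most $\mathcal E$. Thus $\widehat\mu=\widehat a\sigma(\widehat f)$ satisfies
$$\sup_\chi\Big|\int(\widehat\mu-\mu^\circ)\chi\,d\mathcal D\Big|\le2\mathcal E+1/T.$$
Lemmas B.2 and B.3 now give $\mathbb E(\widehat a-a^\circ)^2\le CW^{4L}V/T$ and $\mathbb E\|\widehat\mu-\mu^\circ\|_{L^1(\mathcal D)}^2\le CV/T$. Under either sampling scheme, $\mathbb E(a^\circ-\bar\lambda)^2\le\lambda_+^2/T$. Finally, $|\widehat a-\bar\lambda|\le\lambda_+$ always. This proves part (b). ∎

## C. Proofs of Corollary 4.5 and Theorem 4.6

**Corollary 4.5.** Clearly $\mathcal R_{\rm abs}\ge\mathcal R_{\rm shape}$. Averaging the entries of an estimate gives $\mathcal R_{\rm abs}\ge\mathcal R_{\rm scale}$.

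Conversely, take any estimate $\widehat\Lambda$. Rescale it to have mean $\widehat a$ if its mean is nonzero, and clip its entries to $[\lambda_-,\lambda_+]$. Let $X$ be the multiple of $\widehat\Lambda$ nearest to $\Lambda$, and put $d=\|X-\Lambda\|_{\rm F}/\sqrt N$. The mean $\bar X$ of $X$ satisfies $|\bar X-\bar\lambda|\le d$.

If $d\le\lambda_-/2$, the identity
$$\frac{\widehat a}{\bar X}X-\Lambda=\frac{\widehat a}{\bar X}(X-\Lambda)+\Big(\frac{\widehat a}{\bar X}-1\Big)\Lambda$$
bounds the root mean squared error by $C(d+|\widehat a-\bar\lambda|)$. Otherwise, clipping bounds it by $\lambda_+\le Cd$. Theorem 4.4 completes the proof. ∎

**Theorem 4.6.** At a recounted entry, consider the numbers of individuals seen both times, only the first time, and only the second time. Given the index and attribute, these are independent Poisson variables with means $\lambda g^2$, $\lambda g(1-g)$ and $\lambda g(1-g)$.

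For the lower bound, reveal these triples at $R$ entries, in addition to $T$ single counts. Add $1/R$ to the minimum in (8). Under either hypothesis, the three means are within $C\delta$ of their values at $(\lambda,g)=(a_0,\sigma(x))$, and those values are bounded below. Replacing the means by those values costs at most $C\sqrt R\,\delta\le1/8$ in ${\sf TV}$ for each hypothesis, if $c_0$ is small.

After this replacement, the triples are independent of the other data and have the same law under both hypotheses. Sec. B.1 then gives a total distance of at most $1/4+o(1)$. The risk is therefore at least $c\min\{1/R,W^{4L}V/T\}$.

For the upper bound, note that
$$\bar\lambda=\frac{\int(\bar\lambda g)^2\,d\mathcal D}{\int\bar\lambda g^2\,d\mathcal D}.$$
For two counts $y,y'$ of one entry, the statistic $\frac12[y+y'-(y-y')^2]$ has conditional mean $\lambda g^2$ and bounded variance. Its average estimates the denominator with mean squared error at most $C/R$.

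Compute $\widehat\mu$ from half of the entries, and average $\widehat\mu(z_t)^2$ over the other half. By Theorem 4.4(b), this estimates the numerator with mean squared error at most $CV/T\le C/R$. After both estimates are clipped to their known positive ranges, their ratio has risk at most $C/R$. Use this estimator or (3), whichever has the smaller bound. ∎

## D. Proof of Lemma 5.2

We use the following result of Daubechies et al. (2022, Theorem 3.1).

**Fact D.1.** *For $W\ge8$, every continuous piecewise linear function on $[0,1]$ with at most $\lfloor(W-2)/6\rfloor(W-2)$ interior knots belongs to $\mathcal N(W,2)$.*

The next lemma lets each of $w^2$ blocks carry its own seed without spending an extra layer.

**Lemma D.2.** *Fix $L\ge3$ and $r\ge1$. Let $w\ge2$, $m\ge1$ and $\nu\ge1$ be powers of two, with $m\le w$ and $m\nu\le w^{L-2}$. For $l\in[m]$, let $M_l$ and $X_l$ be polynomials of degree at most $r$ in $(\theta,j)\in\mathbb R^r\times\mathbb R$. Let $\theta_1,\dots,\theta_{w^2}$ be seeds such that $X_l(\theta_b,j)$, $0\le j<\nu$, increases strictly in the lexicographic order of $(b,l,j)$. Then*
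$$\sum_{b=1}^{w^2}\sum_{l=1}^m\sum_{j=0}^{\nu-1}M_l(\theta_b,j)\big(x-X_l(\theta_b,j)\big)_+$$
*belongs to $\mathcal N(Cw,L)$ on $[0,1]$, where $C$ depends only on $L$ and $r$.*

**Architecture.** By (7), $f_v$ is continuous and piecewise linear, so it is an affine function plus a sum of kinks.

If $L\le2$, it has at most $(q+1)w^L$ interior knots. It then belongs to $\mathcal N(Cqw,L)$, directly for $L=1$ and by Fact D.1 for $L=2$.

If $L\ge3$, we split the kinks into boundedly many families.

- The grid kinks of $\widetilde\psi_1$ lie at $x_b+jh/J$. Their masses are scaled second differences of $p_b-\gamma_bx^2$, and hence polynomials in $j$. Include $j=0$, and compensate for it at the block endpoint. Lemma D.2 applies with $m=1$ and $\nu=J$. The seed consists of $x_b$ and the coefficients of the mass polynomial.
- Fix one of the $q$ ripple indices and one of the three stretch types. Take as seed $x_b$, $u$, $\vartheta$, and the coefficient of that ripple in $f_v$. In sub-block $l$, the start and period of the stretch are affine in the seed. By the description after (4), Lemma D.2 applies to the main progression of kinks. It also applies, with $\nu=1$, to each of the four boundary atoms.
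- The remaining kinks lie at block endpoints. Together with the affine part, they are covered by Fact D.1.

Adding these networks gives width at most $C_0qw\le W$.

**Regularity.** On $[0,1]$, we have $|\psi_v|\le1$ and $3/4\le\psi_v'\le1$. By (4), (6) and (7), both $|f_v-\psi_v|$ and $|f_v'-\psi_v'|$ are at most $C(h+q^3w^{-L})=o(1)$. Hence $f_v$ is bounded by 2, is 2-Lipschitz, and has oscillation at least $1/2$. ∎

## E. Proof of Lemma D.2

In this section, "bounded" means bounded in terms of $L$ and $r$.

**The Trees.** Factor $\nu=\nu_1\cdots\nu_{L-2}$ with $m\nu_1\le w$ and all $\nu_i\le w$. For each $b$, place its kinks in order at the leaves of a tree with branching numbers $m\nu_1,\nu_2,\dots,\nu_{L-2}$.

Label the root by $\theta_b$. Any other node covers a run $j_0,j_0+1,\dots$ for one value of $l$. Label it by the coefficients of the two polynomials $j\mapsto(M_l,X_l)(\theta_b,j_0+j)$. All labels have bounded dimension. The label of the $i$th child is a polynomial of bounded degree in the parent's label, and this polynomial depends only on $i$ and the height.

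Let $G_\theta$ be the sum of the kinks below a node of a given height with label $\theta$. Its first knot $x^-$, last knot $x^+$, value $\beta=G_\theta(x^+)$ and final slope $\varsigma$ are polynomials of bounded degree in $\theta$. Let $\omega$ be one third of the smallest gap between any two knots in the whole sum.

**One Layer.** Let $\Gamma_d(\theta,x)$ list all monomials in $\theta$ of degree at most $d$, including $1$, together with their products with $x$. Suppose that $M(\theta)$ and $X(\theta)$ are polynomials of bounded degree. Let $\bar M$ bound $|M|$ over the finitely many labels. Then
$$M(x-X)_+=\big((M+\bar M)(x-X)\big)_+-\big(\bar M(x-X)\big)_+.\tag{9}$$
For some bounded $d$, the right side consists of two bias-free ReLU units with input $\Gamma_d(\theta,x)$. Their weights do not depend on the label.

**Gluing.** Suppose that one bias-free network $\Phi$ satisfies $\Phi(\Gamma_d(\theta,x))=G_\theta(x)$ for every node of some height and every $x\in\mathbb R$. Take any collection of distinct nodes of that height, with labels $\theta_i$.

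Define a continuous piecewise linear curve $Z$ as follows. It equals $\Gamma_d(\theta_i,x)$ on $[x_i^-,x_i^+]$. It goes linearly to the origin over the two adjacent intervals of length $\omega$. It is zero elsewhere.

The network $\Phi$ is positively homogeneous, so $\Phi\circ Z$ is linear on these ramps. It vanishes on each left ramp because $G_{\theta_i}(x_i^-)=0$. It goes from $\beta_i$ to $0$ on each right ramp. Consequently,
$$\sum_iG_{\theta_i}(x)=\Phi(Z(x))+\sum_i\Big[\Big(\varsigma_i+\frac{\beta_i}\omega\Big)(x-x_i^+)_+-\frac{\beta_i}\omega(x-x_i^+-\omega)_+\Big].\tag{10}$$
Each of the boundedly many coordinates of $Z$ is a sum of four kinks per node. Their knots and masses, and those in the last sum of (10), are polynomials of bounded degree in $\theta_i$.

**Induction.** We claim that at each height $\ell\ge1$ such a network $\Phi$ exists, with $\ell$ hidden layers, width at most $Cw$, and bounded $d$. For $\ell=1$, apply (9) to the at most $w$ leaves of a node.

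For height $\ell+1$, apply (10) to the at most $w$ children of a node with label $\theta$. The children's labels are polynomials in $\theta$. By (9), one bias-free layer of width $Cw$ computes both $Z$ and the last sum of (10) from $\Gamma_{d'}(\theta,x)$, for some bounded $d'$. Its weights are the same for all nodes of that height. Feed $Z$ into the network for height $\ell$, and pass the sum alongside it. This proves the claim.

Finally, apply (10) to the $w^2$ roots. The coordinates of $Z$ and the last sum have at most $4w^2$ knots each. By Fact D.1, two hidden layers of width $Cw$ compute them from $x\in[0,1]$. The network for height $L-2$ supplies the remaining layers. ∎

## F. Proof of Lemma 5.1

Let $\mathsf T$ be the Chebyshev polynomial of degree $q$. Its roots $y_1,\dots,y_q$ lie in $(-1,1)$ and sum to zero. On polynomials of degree at most $q$, define $(\mathsf Sp)(y)=(p(y)-p(0))/y$. In the uniform norm on $[-1,1]$, Markov's inequality gives $\|\mathsf Sp\|\le\|p'\|\le q^2\|p\|$.

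Put $\varepsilon=1/(2q^2)$ and $\widetilde{\mathsf T}=e^{-\varepsilon\mathsf S}\mathsf T$. Then $\|\widetilde{\mathsf T}-\mathsf T\|\le e^{1/2}-1<1$. Hence $\widetilde{\mathsf T}$ alternates in sign at the $q+1$ extrema of $\mathsf T$, and so has $q$ roots $\widetilde y_j\in(-1,1)$. It also has the same leading coefficient as $\mathsf T$.

Under the reversal $p\mapsto x^qp(1/x)$, the operator $\mathsf S$ becomes multiplication by $x$ modulo $x^{q+1}$. Thus
$$\prod_j(1-\widetilde y_jx)\equiv e^{-\varepsilon x}\prod_j(1-y_jx)\pmod{x^{q+1}}.$$
Taking formal logarithms shows that $\sum_j\widetilde y_j=\varepsilon$ and that the power sums of orders $2,\dots,q$ agree. Take $\alpha^0=y/\varepsilon$ and $\alpha^1=\widetilde y/\varepsilon$. ∎

## G. Proof of Lemma B.1

Let $\mathsf P_\xi$ be the product Poisson law with means $\mu+\sqrt\mu\,\xi$. Direct summation gives
$$\sum_y\frac{\mathsf P_\xi(y)\mathsf P_{\xi^*}(y)}{\mathsf P_0(y)}=e^{\langle\xi,\xi^*\rangle}.$$
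By the Cauchy–Schwarz inequality and the exponential series,
$$4\,{\sf TV}(Q_0,Q_1)^2\le\sum_y\frac{(Q_0(y)-Q_1(y))^2}{\mathsf P_0(y)}=\sum_{r>q}\frac{\|\mathbb E\xi_0^{\otimes r}-\mathbb E\xi_1^{\otimes r}\|^2}{r!}\le2\sum_{v=0}^1\sum_{r>q}\frac{\mathbb E\langle\xi_v,\xi_v^*\rangle^r}{r!}.$$
For $|x|\le s$, we have $\sum_{r>q}|x|^r/r!\le e^s|x|^{q+1}/(q+1)!$. Since $|\langle\xi_v,\xi_v^*\rangle|\le s$, the lemma follows. ∎

## H. Proof of Lemma B.2

Assume $a\le\widetilde a$. Put $\delta=1-a/\widetilde a$ and $\Delta=\widetilde f-\phi_\delta\circ f$. By (1) and the mean value theorem,
$$\widetilde\mu-\mu=\kappa\Delta\quad\text{for a function }\kappa\text{ with values in }[c,C].\tag{11}$$

**Bounding $\Delta$ from Below.** At some point of the cube, $f$ differs from its average by at least $1/(2A)$. Since $f$ is $A$-Lipschitz, its mean absolute deviation is at least $c$. The $L^1$ Poincaré inequality then gives a coordinate $j$ with $\int|\partial_jf|\,dz\ge c$.

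Consider a line parallel to axis $j$. Each hidden layer splits a linear piece into at most $W+1$ pieces. The line therefore divides into at most $M=2(W+1)^L$ intervals on which both $f$ and $\widetilde f$ are affine.

Take one such interval, of length $\ell$, on which $f$ has slope $\beta$. By (2), we have $\Delta''\ge c\delta\beta^2$ there. Integrate the second difference of $\Delta$ with step $\ell/3$ over the first third of the interval. Using $|\beta|\le A$, this gives
$$\int_{\rm interval}|\Delta|\ge c\delta\beta^2\ell^3\ge\frac{c\delta}A(|\beta|\ell)^3.$$
By Hölder's inequality, the sum over the intervals is at least $c\delta M^{-2}(\sum|\beta|\ell)^3$. Integrating over the lines and applying Jensen's inequality yields
$$\int|\Delta|\,dz\ge c\delta W^{-2L}.\tag{12}$$

**Choosing the Test Function.** Jackson's theorem states that a $C^r$ function $\phi$ on a bounded interval is uniformly approximated by a polynomial of degree $d\ge r$ with error at most $C\|\phi^{(r)}\|_\infty d^{-r}$. By (2), some polynomial $Q$ of degree at most $C_1W$ approximates $\phi_\delta$ on $[-A,A]$ with error $\varepsilon\le C\delta(C_1W)^{-2L}$.

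For $\chi={\rm sgn}(\widetilde f-Q\circ f)$, we have $\Delta\chi\ge|\Delta|-2\varepsilon$. If $C_1$ is large, (11) and (12) give
$$\int(\widetilde\mu-\mu)\chi\,d\mathcal D\ge c\int|\Delta|\,dz-C\varepsilon\ge\frac c2\int|\Delta|\,dz.$$
By (11) and (12) again, the last integral dominates both terms in the lemma, up to constants. ∎

## I. Proof of Lemma B.3

We use two standard facts.

1. For $k\ge d$, any $k$ real polynomials of degree at most $r$ in $d$ variables realize at most $(Crk/d)^d$ sign vectors (Warren, 1968; Pollack and Roy, 1993).
2. A class bounded by $1$ with VC-subgraph dimension $d$ has $L^2$ covering numbers at most $(C/\varepsilon)^{Cd}$, for $0<\varepsilon<1$ and every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Consider the signs of $f_1(z)-Q(f_2(z))-\tau$ at $M$ inputs $(z,\tau)$. There are $d\asymp P$ parameters, counting the coefficients of $Q$. Assume $M\ge d$.

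As in Bartlett et al. (2019), partition the parameter space one layer at a time. Once the earlier activation signs are fixed, each hidden layer contributes at most $2WM$ polynomials of degree at most $L$. The output contributes $M$ polynomials of degree at most $CW$. By the first fact, there are at most $(CWM/d)^{(L+1)d}$ sign patterns. Shattering therefore forces $M\le CV$. In particular, both $\mathcal H$ and $\mathcal F$ have VC-subgraph dimension at most $CV$.

The functions $(y-a\sigma(f(z)))\chi(z)$ have envelope $y+\lambda_+$. Cover $a$, $f$ and $\chi$ separately, weighting the measure by the squared envelope when covering $\chi$. By the second fact, their uniform $L^2$ entropy relative to the envelope is at most $CV\log(C/\varepsilon)$.

Given the indices, the pairs $(z_t,y_t)$ are independent, and the integral in the definition of $\mathcal E$ is the expectation of the empirical average. Symmetrization and Dudley's entropy bound, which need independence but not identical distributions, give
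$$\mathbb E\mathcal E^2\le\frac CT\Big(\int_0^1\sqrt{V\log(C/\varepsilon)}\,d\varepsilon\Big)^2\,\mathbb E\Big[\frac1T\sum_t(y_t+\lambda_+)^2\Big]\le\frac{CV}T.\qquad∎$$
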